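# Vogel–Fulcher slowing down and the limits of mode-coupling universality in the mean-field dynamics of the perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agoritsas, Biroli, Urbani and Zamponi derived the dynamical mean-field equations of the spherical random perceptron for an arbitrary potential $v$. The glass transition of such equations is expected to obey the power laws of mode-coupling theory. We determine how far this expectation holds for the completely monotone solutions of the overdamped equilibrium equations, near a non-degenerate discontinuous transition. We construct a smooth potential whose relaxation time obeys the Vogel–Fulcher law $\log\tau\sim A_0/(T-T_d)$, and others with arbitrarily fast divergences. In the opposite direction, the mode-coupling exponent $\gamma$ is a lower bound for every potential that is bounded below and has a locally Lipschitz, square-integrable force. Moreover $\gamma\ge\gamma_{\min}\approx1.765$, and this constant is optimal. The lower bound is attained when $v$ is convex up to thin barriers of height $o(r^2)$, and it can be strict for barriers of height $O(r^2)$.

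## I. Introduction

Mean-field models of glasses have a dynamical transition, at which the equilibrium correlation function stops decaying. In the spherical $p$-spin model this transition is described by the schematic equation of Mode-Coupling Theory (MCT) [2]. The relaxation time diverges as $(T-T_d)^{-\gamma}$, where $\gamma$ is fixed by a single number $\lambda\ge1/2$ [3]. Faster divergences occur in MCT at degenerate, higher-order singularities [3]. The Vogel–Fulcher law, often fitted to experiments, is instead attributed to activated processes that lie outside mean-field theory [4].

The perceptron is a natural test of this picture. Its dynamical mean-field equations (DMFE) were obtained in Ref. [1] for arbitrary potentials. In contrast with MCT, the memory kernel is not an explicit function of the correlation. It is the force autocorrelation of a one-dimensional process driven by the kernel itself, and Ref. [1] leaves the solution to numerical work. Infinite-dimensional liquids have the same structure [5].

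For the overdamped MCT equations, existence, complete monotonicity and the long-time limit are established in Ref. [6]. Beyond MCT, Landau-type expansions indicate that the same critical laws hold at any generic discontinuous transition [7], with $\lambda$ equal to a ratio $w_2/w_1$ of static couplings [8]. The DMFE of liquids, solved numerically in Ref. [9], are placed in this class. Rigorous results on the long-time behaviour of related self-consistent processes assume fast mixing or high temperature [10, 11]. We know of no published proof of the critical law for the perceptron, and of no counterexample.

Here we give both, together with a lower bound that covers the two cases. In the counterexample the potential is smooth and independent of temperature, the bath is white, and the static bifurcation is an ordinary fold. The relaxation time nevertheless obeys the Vogel–Fulcher law.

The mechanism is the following. A small fraction of gaps trapped behind barriers of $v$ pins the system, and shifts the transition by roughly that fraction. At distance $\varepsilon$ from the transition, the system cannot relax until the trapped fraction has dropped to about $\varepsilon$. Gaps have Gaussian tails, so this requires crossing every barrier up to $|r|\approx\sqrt{2\log(1/\varepsilon)}$. The corresponding Arrhenius time is a power of $\varepsilon$ precisely when the barriers grow quadratically. Broad distributions of barriers are familiar from trap models [12]. The point here is that the self-consistency lets a vanishing fraction of trapped gaps control the whole structural relaxation.

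Section II defines the model and states the results. Section III puts the DMFE in variational form. Section IV proves the lower bound and its sharpness, and Sec. V constructs the examples. All statements concern the DMFE. We do not address their derivation from the dynamics at finite $N$.

## II. The random perceptron and its equilibrium dynamics

### A. The effective process

The configuration is a vector $\mathbf X\in\mathbb R^N$ with $|\mathbf X|^2=N$. Its energy is $\sum_{\mu\le\alpha N}v(\mathbf F^\mu\cdot\mathbf X)$, where the $F_i^\mu$ are independent centred Gaussians of variance $1/N$. The margin is absorbed into $v$.

Consider overdamped equilibrium dynamics at temperature $T=1/\beta$, in time units where the friction coefficient equals $T$. The DMFE of Ref. [1, Sec. III F] read

$$\dot r(t)+\int_0^t dt'\,M(t-t')\dot r(t')=-k[r(t)-\omega]-\beta v'(r(t))+\zeta(t),\tag{1}$$

$$M(t)=\alpha\beta^2\,\mathbb E\,\mathrm{Cov}\big(v'(r(t)),v'(r(0))\mid\omega\big),\tag{2}$$

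$$\dot C(t)+\int_0^t dt'\,M(t-t')\dot C(t')=-k[C(t)-q_g],\qquad C(0)=1.\tag{3}$$

Here $q_g\in[0,1)$ is the static overlap, $k=1/(1-q_g)$, and $\omega\sim\mathcal N(0,q_g)$ is a quenched field. Given $\omega$, the initial gap $r=r(0)$ has density proportional to $e^{-k(r-\omega)^2/2-\beta v(r)}$. The noise is centred Gaussian, independent of $(\omega,r)$, with covariance $2\delta(t-t')+M(|t-t'|)$. The symbol $\mathbb E$ averages over everything. In the notation of Ref. [1], $M=\beta^2M_C^{(c)}$ and $k\omega=\beta\zeta_d$.

The physical $q_g$ solves a static equation, which admits $q_g=0$ when $v$ is even. We do not need that equation, so we treat $(\alpha,\beta,q_g)$ as free parameters.

We call $v$ *admissible* if it is bounded below and $v'$ is locally Lipschitz. We always assume $\mathbb Ev'(r)^2<\infty$. A *solution* is a kernel that satisfies (1)–(2) and is completely monotone, that is,
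$$M(t)=\int e^{-ut}\pi(du)$$
for a finite positive measure $\pi$ on $[0,\infty)$. This is the natural class, since the force autocorrelation at finite $N$ has this form by reversibility.

### B. The plateau equation

For $s\ge0$ let $y=sr+\sqrt s\,\xi_0$, with $\xi_0$ an independent standard Gaussian. The law of $r$ given $(\omega,y)$ is

$$\nu_{s,y}(dr)\propto e^{-k(r-\omega)^2/2-\beta v(r)+yr-sr^2/2}\,dr.\tag{4}$$

Write $\hat r=\hat r_s(y)$ for its mean, and use primes for its derivatives in $y$. Then $V=\hat r'$ is the variance and $\hat r''$ is the third cumulant. Bounding the normalisation below by the weight of $[-1,1]$ shows that $r$ has Gaussian tails, and that the moments of (4) grow at most polynomially in $(\omega,y)$. Define

$$\chi_0(s)=\mathbb EV,\qquad\Psi(s)=s+k^2\chi_0(0)-(k+s)^2\chi_0(s).\tag{5}$$

Integration by parts shows that the mean of $\beta v'$ under (4) is $\hat f=y+k\omega-(k+s)\hat r$. It follows that $\Psi=\mathbb E\,\mathrm{Var}(\hat f\mid\omega)$, so $0\le\Psi\le M(0)/\alpha$.

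For a variable with finite moments of all orders, $\chi_0'=-\mathbb EV^2$ and $\chi_0''=\mathbb E[2V^3-\hat r''^2]$ [13]. Hence

$$\Psi'=\mathbb E\hat f'^2,\qquad\Psi''=w_2-w_1,\qquad w_1=2\,\mathbb E[V\hat f'^2],\qquad w_2=(k+s)^2\,\mathbb E\hat r''^2.\tag{6}$$

These functions are continuous in $s$ and in the parameters. The plateau equation is $\Delta(s)=0$, and the distance to the transition is $\varepsilon$, where
$$\Delta(s)=\frac s\alpha-\Psi(s),\qquad\varepsilon=\frac1\alpha-\sup_{s>0}\frac{\Psi(s)}s.$$

A *regular transition point* is a value of the parameters at which three conditions hold:

- $\varepsilon=0$;
- the function $\Psi(s)/s$, extended continuously to $s=0$, has a unique maximiser $s_d$, and $s_d>0$;
- $\Psi''(s_d)<0$.

Our limits are taken as the parameters approach such a point, with $\varepsilon>0$ and $\mathbb Ev'(r)^2$ bounded. The maximiser $s_*$ of $\Psi(s)/s$ then tends to $s_d$. From now on $w_1$ and $w_2$ denote their values at the transition. As $s\to s_d$,

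$$\Delta(s)=\varepsilon s+\tfrac12\big(w_1-w_2+o(1)\big)(s-s_*)^2.\tag{7}$$

Following Refs. [3, 8], define $a\in(0,1/2)$, $b>0$ and $\gamma$ by

$$\lambda=\frac{w_2}{w_1}=\frac{\Gamma(1-a)^2}{\Gamma(1-2a)}=\frac{\Gamma(1+b)^2}{\Gamma(1+2b)},\qquad\gamma=\frac1{2a}+\frac1{2b}.\tag{8}$$

The exponent $\gamma$ increases with $\lambda$. Its value at $\lambda=1/2$ is $\gamma_{\min}\approx1.765$.

**Lemma 1.** *At every regular transition point, $1/2\le\lambda<1$.*

*Proof.* Given $\omega$, the density $P$ of $y$ satisfies $-(\log P)''=1/s-V$. Let $\mathcal A=-\partial_y^2-(\log P)'\partial_y$. Two integrations by parts give Bochner's identity,
$$\mathbb E(\mathcal A\hat f)^2=\mathbb E\hat f''^2+\mathbb E[(1/s-V)\hat f'^2]=w_2+\Psi'/s-w_1/2.$$
Also $\Psi'=\mathbb E\,\mathrm{Cov}(\hat f,\mathcal A\hat f\mid\omega)$, so by Cauchy–Schwarz the left side is at least $\Psi'^2/\Psi$. At $s_d$ we have $\Psi=s\Psi'$, whence $w_2\ge w_1/2$. Finally, $\Psi''<0$ means $w_2<w_1$. ∎

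### C. Summary of the results

At the transition point, fix $\bar s\in(0,s_d)$ and set $\bar q=1-1/(k+\bar s)$. This is an arbitrary level between $q_g$ and the plateau. The structural relaxation time is
$$\tau=\inf\{t:C(t)\le\bar q\}.$$

An admissible potential has *thin barriers* if $v=v_c+v_b$, where $v_c$ is convex, $v_b\ge0$, and $v_b$ is below a fixed constant $B_0$ on at least half of every unit interval. Set
$$B(R)=\sup_{|r|\le R}v_b(r).$$
Admissible potentials that are bounded or convex, including the harmonic potential of Ref. [1], belong to this class with bounded $B$.

**Theorem 1 (location of the transition).** *For admissible $v$ a solution exists. For every solution, $M(\infty)$ is the largest root of $\Delta$, and $C(\infty)=1-1/(k+M(\infty))$.*

The next three theorems hold for every choice of solutions.

**Theorem 2 (lower bound).** *On approaching a regular transition point of any admissible potential,*
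$$\liminf\frac{\log\tau}{\log(1/\varepsilon)}\ \ge\ \gamma\ \ge\ \gamma_{\min}.$$

**Theorem 3 (sharpness).** *If in addition $v$ has thin barriers and $B(R)=o(R^2)$, then $\tau=\varepsilon^{-\gamma+o(1)}$. There are smooth compactly supported potentials with regular transition points at which $\gamma$ is arbitrarily close to $\gamma_{\min}$.*

**Theorem 4 (activated slowing down).** *Let $L$ be non-increasing on $(0,1)$, with $L(x)\to\infty$ as $x\to0$. There are constants $c_0,c_1>0$ and an even $C^\infty$ potential $v\ge0$ with thin barriers and a regular transition point $(\alpha_d,1/T_d,0)$, such that the following holds. At $\alpha=\alpha_d$ and $q_g=0$, as $T\downarrow T_d$, one has $\varepsilon\sim c_1(T-T_d)$ and, for each fixed $\eta\in(0,1)$,*

$$\beta L\big((1+\eta)c_0\varepsilon\big)-O(\log\tfrac1\varepsilon)\le\log\tau\le\beta L\big((1-\eta)c_0\varepsilon\big)+O(\log\tfrac1\varepsilon).\tag{9}$$

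*In particular, each of the following occurs at a regular transition point of some smooth potential with thin barriers:*

1. *the Vogel–Fulcher law, $\log\tau\sim A_0/(T-T_d)$ with $A_0>0$;*
2. *for any given $p>2$, $v(r)=O(|r|^p)$ and $\log\tau\sim T_d^{-1}(\log\frac1\varepsilon)^{p/2}$;*
3. *$v(r)=O(r^2)$ and $\liminf\log\tau/\log\frac1\varepsilon>\gamma$.*

Thus the growth condition in Theorem 3 cannot be relaxed to $O(R^2)$.

## III. A variational form of the dynamical mean-field equations

The method has three steps.

1. Represent the memory by auxiliary relaxation modes, so that the effective process becomes a reversible diffusion. The DMFE then express $\Delta$ as a difference between a static and a dynamic susceptibility (Sec. III A).
2. Bound this difference from below by trial functions. This works for every admissible potential (Sec. III B).
3. Bound it from above by a Poincaré inequality at each time scale. The barrier heights enter only here (Sec. III C).

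Auxiliary modes are a classical device [14], used for DMFE in Ref. [10]. Variational bounds on resolvents are standard in the study of transport coefficients; see for instance Ref. [15].

Constants in $\lesssim$ and $O(\cdot)$ may depend on $v$, on a compact set of parameters, on a bound for $M(0)$, and on quantities declared fixed.

### A. Auxiliary modes and an exact identity

For $z>0$ write $[F]_z=z\int_0^\infty e^{-zt}F(t)\,dt$. Let $c(u)=z/(z+u)$ and $e_n=c(1-c)^n$, and write $\pi(e)=\int e\,d\pi$. Put
$$m(z)=[M]_z=\pi(c),\qquad s(z)=z+m(z),\qquad\delta_n=\pi(e_n),\qquad\delta=z+\delta_1.$$
The function $m$ is non-decreasing and concave, and $zm'(z)=\delta_1$. For $n\ge1$ we have $0\le\delta_n\le\delta$, and $\delta_n$ is the $n$th Laguerre coefficient of $x\mapsto M(x/z)$. Summing a geometric series gives

$$\sum_{n\ge0}e_n(u)e_n(u')=\frac z{z+u+u'},\qquad S(z)^2:=[M^2]_z-[M]_z^2=\sum_{n\ge1}\delta_n^2.\tag{10}$$

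Suppose first that $\pi$ has finitely many atoms, of mass $\pi_j$ at rates $u_j>0$. Let $Y_j=\pi_jr+W_j$, where initially the $W_j\sim\mathcal N(0,\pi_j)$ are independent of each other and of $(\omega,r)$. With independent Brownian motions $\mathsf B,\mathsf B_j$, consider
$$dr=\Big[-k(r-\omega)-\beta v'(r)+\sum_jW_j\Big]dt+\sqrt2\,d\mathsf B,\qquad dY_j=-u_jW_j\,dt+\sqrt{2u_j\pi_j}\,d\mathsf B_j.$$
Solving the linear equation for $W_j$ gives back (1). The diffusion is reversible for its initial law, and does not explode because that law is a finite measure. Its generator $-\mathcal L$ has the Dirichlet form
$$\mathcal E(h)=\mathbb E\Big[(\partial_rh)^2+\sum_ju_j\pi_j(\partial_jh)^2\Big],\qquad\partial_j=\partial/\partial Y_j.$$

We write $Y(e)=\sum_je(u_j)Y_j$, and likewise $W(e)$. The dynamic susceptibility is $\chi(z)=[\mathbb Er^2-\mathbb E\,r(t)r(0)]_z$. By the spectral theorem,

$$\chi(z)=\inf_h\big\{\mathbb E(r-h)^2+\mathcal E(h)/z\big\}.\tag{11}$$

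**Lemma 2.** *For every finite measure $\pi$, Eq. (1) has a unique global solution, and this solution is stationary. Autocorrelations of square-integrable functions of $(\omega,r)$ are completely monotone, and continuous under weak convergence of $\pi$. The system (1)–(2) has a solution.*

*Proof.* For finitely many atoms, an increment of $r$ is half the difference of a forward and a backward martingale, each of quadratic variation $2t$ (the Lyons–Zheng decomposition [16]). The path laws are therefore tight uniformly in $\pi$, and $\mathbb E[r(t)-r(0)]^2\le2t$.

Integrated once in time, (1) is a Volterra equation with locally Lipschitz drift and memory term $\int_0^tM(t-t')[r(t')-r(0)]dt'$. It has pathwise uniqueness, and it is preserved under locally uniform limits of the kernel, the forcing and the path. This gives existence and continuity in law for all $\pi$.

The one-time law does not depend on $\pi$. Approximation by bounded Lipschitz functions then shows that $L^2$ autocorrelations converge, and have a modulus of continuity independent of $\pi$. Thus (2) is a continuous self-map of a compact convex set of completely monotone functions. The Schauder–Tychonoff theorem gives a fixed point. ∎

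Every estimate on $\chi$ below is proved for finitely many atoms, without using (2), and with constants independent of the number of atoms. By Lemma 2 it extends to every $\pi$.

**Lemma 3.** *For every solution, with $s=s(z)$,*

$$\Delta(s)=\frac z\alpha+(k+s)^2X(z),\qquad X(z):=\chi_0(s)-\chi(z).\tag{12}$$

*Proof.* Take finitely many atoms. Let $f=\beta v'(r)$ and
$$\Lambda=zr+Y(c)=sr+W(c).$$
A tilde denotes subtraction of the mean given $\omega$. Since $uc=z(1-c)$, we have $(z+\mathcal L)\tilde\Lambda=z[\tilde f+(k+s)\tilde r]$. With $Q=z(z+\mathcal L)^{-1}$, this gives
$$\mathbb E[\tilde fQ\tilde f]=\mathbb E\big[\tilde\Lambda(\tilde f-(k+s)\tilde r)\big]+(k+s)^2\,\mathbb E[\tilde rQ\tilde r].$$
Now $\mathbb E[\tilde f\tilde r]=1-k\chi_0(0)$ and $\mathbb E[\tilde rQ\tilde r]=\chi_0(0)-\chi(z)$. The right side is therefore $s+k^2\chi_0(0)-(k+s)^2\chi(z)$. This identity passes to general $\pi$. For a solution, the left side equals $(s-z)/\alpha$. ∎

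Equation (3) gives $[C]_z=1-1/(k+s(z))$. Moreover $C$ is non-increasing and at least $q_g$, because it is the autocorrelation of (1) with $v=0$. Therefore $[C]_z\le\bar q+z\tau$ and $(1-e^{-zt})(C(t)-q_g)\le[C]_z-q_g$. Near the transition, for fixed $\eta>0$,

$$s(z)\ge\bar s+\eta\ \Rightarrow\ \tau\gtrsim1/z,\qquad\qquad s(z)\le\bar s/2\ \Rightarrow\ \tau\lesssim1/z.\tag{13}$$

### B. Trial functions

Let $\xi\sim\mathcal N(0,\delta)$ be independent of everything else. Since $\pi(c^2)+\delta=s$, the variable $y=\Lambda+\xi$ is distributed as in Sec. II B. Our first trial function is
$$g(\Lambda)=\mathbb E_\xi\,\hat r_s(\Lambda+\xi).$$
It satisfies $\mathcal E(g)/z=\delta\,\mathbb Eg'^2$ and $\chi_0(s)=\mathbb E(r-g)^2+\mathbb E\,\mathrm{Var}_\xi\hat r$. Expanding (11) around $g$ gives $X=X_1+X_2$, where

$$X_1=\mathbb E\big[\mathrm{Var}_\xi\hat r-\delta(\mathbb E_\xi\hat r')^2\big],\qquad X_2=\sup_h\{2\ell(h)-\|h\|_z^2\}=\sup_{\|h\|_z=1}\ell(h)^2.\tag{14}$$

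Here $\|h\|_z^2=\mathbb Eh^2+\mathcal E(h)/z$, and
$$\ell(h)=\mathbb E[(r-g)h-g'Dh],\qquad D=\partial_r+\sum_j\pi_j(1-c(u_j))\partial_j.$$
The Hermite expansion in $\xi$ gives

$$\tfrac12\delta^2\,\mathbb Eg''^2\le X_1\le\tfrac12\delta^2\,\mathbb E\hat r''^2.\tag{15}$$

In particular $X\ge0$, so every solution obeys

$$z\le\alpha\Delta(s(z)).\tag{16}$$

**Lemma 4.** *Let the parameters approach a regular transition point, and let $s=s(z)\to s_d$. Then $\delta^2\lesssim\Delta(s)$ and, for fixed $n_0$,*

$$\Delta(s)\ge\tfrac12w_2\sum_{n=1}^{n_0}\delta_n^2-o(\delta^2).\tag{17}$$

*Proof.* The quantity $X_1$ is a continuous function of $s$, of $\delta\in(0,s]$ and of the parameters. It is positive at the transition, because $w_2>0$ means that $\hat r$ is not affine. Since $X_1\le\Delta(s)\to0$, we get $\delta\to0$. By (15), $(k+s)^2X_1=(\frac12w_2+o(1))\delta^2$. This proves the first claim and supplies the term $n=1$.

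For the other terms, fix $U\in C_c^\infty(\mathbb R^2)$ and set
$$h=\tfrac12U(\omega,\Lambda)\sum_{n=1}^{n_0-1}\big[Y(e_n)^2-\pi(e_n^2)\big],\qquad\sigma=\sum_{n=2}^{n_0}\delta_n^2.$$

*The linear term.* Given $(\omega,r,y)$, the vector $Y$ is Gaussian with means $\pi_j[(1-c(u_j))r+c(u_j)y/s]$ and a covariance that does not depend on $r$. Hence $H=\mathbb E[h\mid\omega,r,y]$ satisfies $\partial_rH=\mathbb E[Dh\mid\omega,r,y]$, and
$$\ell(h)=\mathbb E[(r-\hat r)H-V\partial_rH].$$

We have $D\Lambda=\delta$ and $DY(e_n)=\delta_{n+1}$. Conditionally, $Y(e_n)$ and $\Lambda-y$ have means $O(\delta(|r|+|y|))$ and variances at most $\delta$. Therefore
$$\partial_r^2H=\sigma U(\omega,y)+O\big(\delta^{5/2}(1+|r|+|y|)^2\big).$$
Expand $H$ around $r=\hat r$. The constant and linear terms drop out of $\ell(h)$, leaving
$$\ell(h)=\tfrac12\sigma\,\mathbb E[U\hat r'']+O(\delta^{5/2}).$$

*The norm.* Let $W_n^\perp=W(e_n)-\pi(ce_n)(y-sr)/s$. These variables are independent of $(\omega,r,y)$, and their covariances are $\pi(e_ne_{n'})+O(\delta^2)$. In every $L^p$, we have $Y(e_n)=W_n^\perp+O(\delta)$ and $\Lambda=y+O(\delta^{1/2})$. Also $\pi(ue_ne_{n'}/z)\le\delta$, and terms with a derivative on $U$ contribute $O(\delta^{5/2})$ to $\mathcal E(h)/z$.

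With $K(u,u')=\sum_{n=1}^{n_0-1}e_n(u)e_n(u')$, it follows that
$$\|h\|_z^2=\tfrac12\mathbb EU^2\iint K^2\,\frac{z+u+u'}z\,d\pi\,d\pi+O(\delta^{5/2}).$$
By (10), $K\,(z+u+u')/z\le(1-c(u))(1-c(u'))$, so the double integral is at most $\sigma$.

Thus $X_2\ge\sigma\,\mathbb E[U\hat r''-U^2/2]-O(\delta^{5/2})$. To conclude, let $U$ approximate in $L^2$ the function $\hat r''$ of the transition point. ∎

### C. The residual

Take $R$ large enough that $P_R=\mathbb P(|r|\le R)\ge1/2$. A superscript $R$ refers to the law of $(\omega,r)$ conditioned on $|r|\le R$, with $\chi^R$ defined by (11). Discarding the event $|r|>R$ in (11) gives $\chi\ge P_R\chi^R$. Hence

$$X\le\theta_R(s)+X^R,\qquad\theta_R:=\chi_0-P_R\chi_0^R.\tag{18}$$

We have $\theta_R=\mathbb E[(r-\hat r)^2;|r|>R]+\mathbb E[(\hat r-\hat r^R)^2;|r|\le R]$. Applying Cauchy–Schwarz to the covariance of $r$ and $\mathbf 1_{|r|\le R}$ under (4) gives

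$$0\le\theta_R-\mathbb E[(r-\hat r)^2;|r|>R]\le\mathbb E[V;|r|>R].\tag{19}$$

In particular $\theta_R$ decays exponentially in $R^2$, uniformly in $s$.

Assume now that $v$ has thin barriers, and put $t_R=e^{\beta B(R)}$. Let $\mathcal F_u$ be the $\sigma$-field generated by $\omega$ and the $Y_j$ with $u_j\le u$. The next two lemmas refer to the conditioned law, and their constants do not depend on $R$.

**Lemma 5.** *Let $x_0(y)$ maximise the exponent in (4) over $[-R,R]$, with $v_b$ removed. Then $\hat r=x_0+O(1)$, and every $y$-derivative of $\hat r$ is bounded. Moreover*

$$\mathbb E\,\mathrm{Var}(h\mid\mathcal F_u)\lesssim(u^{-1}+t_R)\,\mathcal E(h).\tag{20}$$

*Proof.* Without $v_b$, the weight in (4) is a strongly log-concave function $P_0$. For $t\ge1$ and $x_0+t\le R$, it obeys $P_0(x_0+t)\le P_0(x_0+1)e^{-(t-1)^2/2}$. With $v_b$ included, the interval $[x_0,x_0+1]$ has weight at least $\frac12e^{-\beta B_0}P_0(x_0+1)$. The same holds to the left of $x_0$. So $r-x_0$ has uniformly Gaussian tails, which proves the first statement.

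For (20) we use two standard facts [17]. A density $e^{-\Phi}$ on an interval, with $\Phi''\ge\rho>0$, has Poincaré constant at most $1/\rho$. Adding to $\Phi$ a function of oscillation $\rho'$ multiplies the constant by at most $e^{\rho'}$.

Given $(\omega,Y)$, the law of $r$ is (4) with $s=M(0)$ and $y=Y(1)$. Its Poincaré constant is thus at most $t_R$. For $\bar h=\mathbb E[h\mid\omega,Y]$ this gives $\mathbb E(h-\bar h)^2\le t_R\mathcal E(h)$. We also have
$$\partial_j\bar h=\mathbb E[\partial_jh\mid\omega,Y]+\mathrm{Cov}(r,h\mid\omega,Y),$$
and therefore $\mathbb E\sum_{u_j>u}\pi_j(\partial_j\bar h)^2\lesssim(u^{-1}+t_R)\mathcal E(h)$.

It remains to bound the Poincaré constant of $(Y_j/\sqrt{\pi_j})_{u_j>u}$ given $\mathcal F_u$. Let $I=\mathbf 1_{[0,u]}$ and $\sigma^2=\pi(1-I)$. After a rotation, the law of this vector is a product of standard Gaussians and the law of $\sigma r+\xi_0$. The density $P$ of the last variable satisfies
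$$-(\log P)'(x)=x-\sigma\hat r_{M(0)}(Y(I)+\sigma x)=x-\sigma x_0(Y(I)+\sigma x)+O(1).$$
Here $x_0$ is Lipschitz with constant $1/(k+M(0))$, and $\sigma^2\le M(0)$. So $-\log P$ is a uniformly convex function plus a Lipschitz one. Mollification splits a Lipschitz function into a bounded part and a part with arbitrarily small second derivative. The two standard facts now apply. ∎

For $u\ge z$ put $d(u)=z+m(2u)-m(z)$. Comparing integrands gives $\pi(|\mathbf 1_{[0,u]}-c|)\le3d(u)$ and $\delta\le3d(u)$.

**Lemma 6.** *For $z\le1$ and every integer $n_0\ge0$,*

$$\sqrt{X^R}\le\big(\tfrac12\mathbb E\hat r''^2\big)^{1/2}S(z)+O_{n_0}\big(d(2^{n_0}z)^{3/2}\big)+O\Big(\sum_{n\ge n_0}2^{-n/2}d(2^nz)+\sqrt{zt_R}\Big).\tag{21}$$

*The last constant does not depend on $n_0$. For $n_0=0$ the first two terms can be omitted.*

*Proof.* Let $\|h\|_z=1$. Gaussian integration by parts at fixed $r$ gives
$$\ell(h)=\mathbb E[\mathcal Rh]-\mathbb E[g'\partial_rh],\qquad\mathcal R=r-g-g'W(1-c)+\delta_1g''.$$
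The second term is $O(\sqrt z)$, and $\|\mathcal R\|_2\lesssim1$.

*Step 1: conditional expectation of $\mathcal R$.* Fix $u\ge z$. Write $d=d(u)$, $I=\mathbf 1_{[0,u]}$, $e=I-c$ and $\varsigma=\pi(I)-s=O(d)$. Then $Y(I)=\Lambda+\varsigma r+W(e)$, with $W(e)=O(\sqrt d)$ in every $L^p$.

From (4), $\partial_s\hat r=-\frac12\hat r''-\hat r\hat r'$. Taylor expansion at $(s,\Lambda)$ gives
$$\mathbb E[r\mid\mathcal F_u]=\hat r_{\pi(I)}(Y(I))=\hat r+\hat r'W(e)+\varsigma\hat r'(r-\hat r)+\tfrac12\hat r''[W(e)^2-\varsigma]+O(d^{3/2}).$$
Errors are measured in $L^2$ and are uniform by Lemma 5. The third term has conditional expectation $O(d^{3/2})$, because $\hat r$ and $\hat r'$ are within $O(\sqrt d)$ of their values at $(\pi(I),Y(I))$.

Next, $g=\hat r+\frac12\delta\hat r''+O(d^2)$, $g'=\hat r'+O(d)$ and $g''=\hat r''+O(d)$. Split $W(1-c)=W(e)+W(1-I)$. Under the conditional expectation, integration by parts replaces $g'W(1-I)$ by $\pi(c(1-I))g''$. Finally,
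$$\varsigma+\delta-2\delta_1+2\pi(c(1-I))=\pi(e^2).$$
Collecting terms, $\mathcal R$ has the same conditional expectation as $\frac12\hat r''[W(e)^2-\pi(e^2)]$, up to $O(d^{3/2})$. Replace $\Lambda$ by $Y(I)$ in $\hat r''$ and average over the fast modes. With $\mathcal W(I)=W(I(1-c))^2-\pi(I(1-c)^2)$, we obtain

$$\mathbb E[\mathcal R\mid\mathcal F_u]=\tfrac12\hat r_s''(Y(I))\,\mathbb E[\mathcal W(I)\mid\mathcal F_u]+O(d^{3/2}).\tag{22}$$

In particular, the $L^2$ norm of the left side is $O(d)$.

*Step 2: fast scales.* Put $h_n=\mathbb E[h\mid\mathcal F_{2^nz}]$. By (20), $\|h-h_n\|_2\lesssim2^{-n/2}+\sqrt{zt_R}$. Telescope from $n_0$ up to the first $n\ge n_0$ with $2^{-n}\le zt_R$, using (22) on each increment. This bounds $|\mathbb E[\mathcal R(h-h_{n_0})]|$ by the last term of (21).

For $n_0=0$ we are done, since $|\mathbb E[\mathcal Rh_0]|$ and $\sqrt{X_1}$ are both $O(d(z))$.

*Step 3: the remaining scales.* Take $u=2^{n_0}z$ in (22). Let $I_0=\mathbf 1_{[0,2^{-n_0}z]}$ and $J=I-I_0$. In the expression $\frac12\mathbb E[\hat r''(Y(I))\mathcal W(I)h_{n_0}]$ we make three replacements.

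- Replace $h_{n_0}$ by $h$. The error is $O(d\,2^{-n_0/2}+\sqrt{zt_R})$.
- Replace $\mathcal W(I)$ by $\mathcal W(J)$. The error is $O(d\,2^{-n_0/2})$, since $\pi(I_0(1-c)^2)\le2^{-n_0}\delta$.
- Replace $Y(I)$ by $Y(I_0)$. The error is $O_{n_0}(d^{3/2})$, since $\pi(J)=O_{n_0}(\delta)$.

Now condition on $\omega$, $r$ and the modes outside $J$. The modes in $J$ are independent Gaussians. Their part of $\mathcal E$ is an Ornstein–Uhlenbeck form, for which the centred product $W_iW_j$ has eigenvalue $u_i+u_j$. The squared dual norm of $\frac12\mathcal W(J)$ is therefore
$$\tfrac12\iint_{J\times J}(1-c(u'))^2(1-c(u''))^2\frac z{z+u'+u''}\,d\pi\,d\pi\le\tfrac12\sum_{n\ge2}\delta_n^2.$$
Since $Y(I_0)=y+O_{n_0}(\sqrt d)$, Cauchy–Schwarz bounds the main term by
$$\Big(\tfrac12\mathbb E\hat r''^2\sum_{n\ge2}\delta_n^2\Big)^{1/2}+O_{n_0}(d^{3/2}).$$
Combining this with the upper bound in (15) proves (21). ∎

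### D. The long-time limit

*Proof of Theorem 1.* Existence is in Lemma 2. By (16), $\Delta>0$ on the range of $s(z)$, which is the interval $(M(\infty),\infty)$.

For fixed $R$, any admissible potential agrees on $[-R,R]$ with a bounded one. So Lemma 6 applies, with constants that depend on $R$. As $z\to0$, each $d(2^nz)$ tends to zero, and these quantities are uniformly bounded. Hence $X^R\to0$. Letting $R\to\infty$ in (18) gives $X\to0$, and (12) yields $\Delta(M(\infty))=0$. The value of $C(\infty)$ follows from the formula for $[C]_z$. ∎

## IV. The mode-coupling law as a lower bound

Lemma 4 is a one-sided version of the scaling equation of MCT [3]. We first show that this one side bounds the exponents (Sec. IV A). We then use Lemma 6 to obtain a polynomial upper bound (Sec. IV B) and the exact exponent (Sec. IV C).

Set
$$G(t)=M(t)-s_*,\qquad\bar G(z)=[G]_z,\qquad A(z)=|\bar G(z)|+\sqrt\varepsilon,\qquad\kappa=\frac1\lambda-1.$$
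Since $\varepsilon>0$, Theorem 1 gives $s(0^+)=0$. For a small fixed $\eta_1$, we can therefore define $z_-<z_*<z_+$ by $s(z_*)=s_*$ and $s(z_\pm)=s_*\pm\eta_1$.

On the window $[z_-,z_+]$, Eqs. (7) and (16) give $z\lesssim\varepsilon+(s-s_*)^2$. Since $\bar G=s-s_*-z$, it follows that $A(z_*)\asymp\sqrt\varepsilon$ and $A(z_\pm)\asymp1$.

Lemma 4 gives $\delta\lesssim A$ on the window. This has two consequences there. First, $A$ changes by a bounded factor when $z$ is doubled. Second,

$$[\,|G|\,]_z\le|\bar G(z)|+2\delta_1\lesssim A(z),\tag{23}$$

because $[\,|e^{-ut}-c|\,]_z\le2c(1-c)$. The bound $A(z)$ also holds for $[\,|G|\,]_{z/2}$, since $\delta_1$ changes by at most a factor $2$ between $z/2$ and $z$.

### A. A monotonicity formula

**Lemma 7.** *Fix $a'\in(a,1/2)$ and $b'>b$. If $\eta_1$ is small enough, then near the transition*

$$A(z')\lesssim(z'/z)^{a'}A(z)\qquad\text{for all }0<z\le z',\tag{24}$$

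$$A(z)\lesssim\sqrt\varepsilon\,(z_*/z)^{b'}\qquad\text{for }z_-\le z\le z_*.\tag{25}$$

*Proof.* In this proof, means and covariances refer to a standard exponential variable $x$.

Let $\phi$ have absolutely summable Laguerre coefficients $\phi_n$. Then $\mathrm{Cov}(G(x/z),\phi)=\sum_{n\ge1}\phi_n\delta_n$. Bound the first $n_0$ terms by Cauchy–Schwarz, (17) and (7), and bound the others using $\delta_n\le\delta\lesssim A$. For any $\eta>0$, if $\eta_1$ is small enough, we get on the window

$$\mathrm{Cov}(G(x/z),\phi)\le\big(\sqrt{\kappa\,\mathrm{Var}\,\phi}+\eta\big)|\bar G(z)|+O(\sqrt\varepsilon).\tag{26}$$

We use two test functions.

- For $z\ge z_*$, take $p=a'$ and $\phi=(x+\eta_2)^{-p}$, with $\eta_2>0$ small.
- For $z\le z_*$, take $p=-b'$ and $\phi=-x^{-p}$.

The first is a bounded mixture of exponentials, and the second has $\phi_n=O(n^{-1-b'})$. So both have summable coefficients.

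Put $\vartheta=\mathrm{Cov}(x^{-p},\phi)/\mathbb Ex^{-p}$, which has the sign of $p$. In the second case, and in the limit $\eta_2\to0$ in the first,
$$\frac{\vartheta^2}{\mathrm{Var}\,\phi}=\frac{\Gamma(1-2p)}{\Gamma(1-p)^2}-1>\kappa.$$
Let $\psi=\phi-\mathbb E\phi-\vartheta$. We have $\bar G\ge-O(\varepsilon)$ for $z\ge z_*$, and $\bar G<0$ for $z\le z_*$. Thus (26) gives, on the relevant half of the window,
$$\mathbb E[G(x/z)\psi(x)]\le O(\sqrt\varepsilon).$$

The function $\psi$ is strictly decreasing, and $\mathbb E[x^{-p}\psi]=0$. The weight
$$\varpi(x)=x^{p-1}\int_0^xt^{-p}\psi(t)e^{-t}dt$$
is therefore positive, and it satisfies $e^{-2x}\lesssim\varpi(x)\lesssim e^{-x/2}$. Define $G_p(z)=\int_0^\infty G(x/z)\varpi(x)\,dx$. Substituting $x=zt$ and differentiating gives

$$z\frac d{dz}\big[z^{-p}G_p(z)\big]=z^{-p}\,\mathbb E[G(x/z)\psi(x)]\le O(\sqrt\varepsilon)\,z^{-p}.\tag{27}$$

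Let $G_\pm$ be the positive and negative parts of $G$. The bounds on $\varpi$ give a constant $K$ such that

$$K^{-1}[G_+]_{2z}-K[G_-]_{z/2}\le G_p(z)\le K[G_+]_{z/2}-K^{-1}[G_-]_{2z}.\tag{28}$$

In particular $|G_p|\lesssim A$ on the window. Note that $[G_+]_z$ increases with $z$ and $[G_-]_z$ decreases.

Take $z\ge z_*$ and $2z\le z'\le z_+$. Integrating (27) gives $G_p(z')\le O((z'/z)^{a'}A(z))$. Equations (28) and (23) give $G_p(z')\ge K^{-1}\bar G(z')-O(A(z))$. This proves (24) on $[z_*,z_+]$, the case $z'<2z$ being immediate. It extends to all $z\le z'$, because $A$ is non-increasing on $(0,z_*]$ and $A\asymp1$ on $[z_+,\infty)$.

Now take $z_-\le z\le z_*/2$. Integrating (27) up to $z_*$ gives $G_p(z)\ge-O(\sqrt\varepsilon\,(z_*/z)^{b'})$. Equations (28) and (23) give $G_p(z)\le O(\sqrt\varepsilon)-K^{-1}|\bar G(2z)|$. Since $A(z)\asymp A(2z)$, this proves (25). ∎

*Proof of Theorem 2.* Taking $z'=1$ in (24) gives

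$$A(z)\gtrsim z^{a'}\qquad(z\le1).\tag{29}$$

Hence $z_*\lesssim\varepsilon^{1/(2a')}$. Taking $z=z_-$ in (25) gives $z_-\lesssim z_*\varepsilon^{1/(2b')}$. By (13), $\tau\gtrsim1/z_-$. Let $a'\downarrow a$ and $b'\downarrow b$, and use Lemma 1. ∎

### B. A polynomial upper bound

**Lemma 8.** *Let $v$ have thin barriers. Suppose that $R=R(\varepsilon)\to\infty$ is such that*

$$\Delta(s)-(k+s)^2\theta_R(s)\gtrsim\varepsilon+(s-s_*)^2\qquad\text{for }\bar s/2\le s\le M(0)+1.\tag{30}$$

*Then $\delta_1(z)\gtrsim A(z)$ whenever $s(z)\ge\bar s/2$ and $zt_R/A(z)^2$ is below a small constant. Moreover*
$$\log\tau\le\beta B(R)+O(\log\tfrac1\varepsilon).$$

*Proof.* By (24) and (29), $d(2^nz)\lesssim2^{na'}A(z)$. By concavity, $d(2^nz)\le2^{n+1}\delta$. Combine (12), (18), (30) and Lemma 6 with $n_0=0$, and split the sum at an integer $n_1$. This gives
$$A(z)\lesssim2^{n_1/2}(\delta_1+z)+2^{-n_1(1/2-a')}A(z)+\sqrt{zt_R}.$$
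A large fixed $n_1$ gives the first claim.

Since $A^2\ge\varepsilon$, that claim applies once $z$ is below a small multiple of $\varepsilon/t_R$. Recall that $\delta_1=d\bar G/d\log z$. The further decrease of $\log z$ needed to reach $s=\bar s/2$ is thus at most a constant times
$$\int\frac{d\bar G}{|\bar G|+\sqrt\varepsilon}=O(\log\tfrac1\varepsilon).$$
Now apply (13). ∎

### C. The exact exponent for subquadratic barriers

We prove the first assertion of Theorem 3. Choose $R$ to be a large multiple of $\sqrt{\log(1/\varepsilon)}$, so that $\theta_R\le\varepsilon^2$. Then (30) holds, and $t_R=\varepsilon^{-o(1)}$.

Call a sequence of parameters, solutions and values of $z$ *critical* if the parameters approach the transition and
$$\bar G(z)\to0,\qquad(\varepsilon+zt_R)/\bar G(z)^2\to0.$$

**Lemma 9.** *Along a critical sequence, $\delta_1/|\bar G|$ tends to $a$ if $\bar G>0$, and to $b$ if $\bar G<0$.*

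*Proof. Step 1: scaling limits.* By convexity, $G(t)\le\bar G(1/t)$. Also $e^{-ut/z}-c\ge-4(1+t)c(1-c)$. Together with (24) and $\delta\lesssim A$, these bounds give

$$|G(t/z)|/|\bar G(z)|\lesssim t^{-a'}+t.\tag{31}$$

A subsequence of the functions $G(t/z)/|\bar G(z)|$ therefore converges pointwise to a function $F$. Here $-F'$ is completely monotone and $|[F]_1|=1$.

Apply Lemmas 4 and 6 at frequency $\rho z$, for fixed $\rho>0$, and divide by $\bar G(z)^2$. Since $a'<1/2$, the bound (31) justifies dominated convergence. The sum in (21) is $O(2^{-n_0(1/2-a')}A)$. Passing to the limit and then letting $n_0\to\infty$, we find that the upper and lower bounds agree:
$$(w_1-w_2)[F]_\rho^2=w_2\big([F^2]_\rho-[F]_\rho^2\big).$$
Thus $\lambda[F^2]_\rho=[F]_\rho^2$ for all $\rho>0$. Inverting the Laplace transform gives

$$\lambda\int_0^tF(t')^2dt'=\int_0^tF(t')F(t-t')\,dt'.\tag{32}$$

Since $\lambda<1$, $F$ is not constant, so $F'<0$ everywhere. The average $[F]_\rho$ never vanishes. Letting $\rho\to0$ or $\rho\to\infty$ shows that $F$ has a strict constant sign, which is that of $\bar G$.

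*Step 2: a maximum principle.* Let $\mathcal K_\pm$ be the set of all such limits with a given sign. It is compact under pointwise convergence, by (31) and a diagonal argument. It is also invariant under $F\mapsto F(\cdot/\rho)/|[F]_\rho|$.

Define the local exponent $p_F(t)=-tF'(t)/F(t)$. By convexity, $p_F(1)$ is continuous on $\mathcal K_\pm$. Choose $F$ at which it is maximal, or minimal, and call the value $p_0$. By scale invariance, $p_F(t)-p_0$ has one sign for all $t$. So
$$\Phi=(p_F-p_0)F=-tF'-p_0F$$
has one sign, and $\Phi(1)=0$.

Every dilation of $F$ solves (32). Differentiate in the dilation parameter, which is allowed because $tF'$ also obeys the bound (31). Combining the result with (32) gives
$$\lambda\int_0^t\Phi F=\int_0^t\Phi(t')F(t-t')\,dt'.$$
Now differentiate at $t=1$. On the right, split the integral at $t'=1/2$ and integrate by parts in the second piece. The boundary term at $t'=1$ vanishes, because $\Phi(t')=O(1-t')$. We obtain
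$$0=\int_0^1\Phi(t')F'(1-t')\,dt'.$$

Hence $\Phi=0$ on $(0,1)$, and $F\propto t^{-p_0}$ there. Equation (32) then forces $\Gamma(1-p_0)^2/\Gamma(1-2p_0)=\lambda$. So $p_0=a$ on $\mathcal K_+$ and $p_0=-b$ on $\mathcal K_-$.

The maximum and the minimum therefore coincide, and every limit is a pure power. Finally, $\delta_1/|\bar G|$ tends to $\partial_\rho[F]_\rho$ at $\rho=1$, which is $a$ or $b$. ∎

To finish, fix $\eta>0$. For $z\le\varepsilon^\eta$, Eq. (29) gives $zt_R/A^2\lesssim t_Rz^{1-2a'}\to0$. The decrease of $\log z$ between $z=\varepsilon^\eta$ and the point where $s=\bar s/2$ equals $\int d\bar G/\delta_1$.

For a large fixed $K$, Lemma 9 bounds the contribution of the range $K\sqrt\varepsilon\le|\bar G|\le1/K$ by $(\gamma+\eta)\log\frac1\varepsilon$. Lemma 8 bounds the rest by $O(1)$. By (13),
$$\log\tau\le(\gamma+2\eta)\log\tfrac1\varepsilon+O(1).$$
With Theorem 2, this proves $\tau=\varepsilon^{-\gamma+o(1)}$.

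## V. Potentials with activated slowing down

In this section $v$ is even, $q_g=0$ and $k=1$. We first find a regular transition point (Sec. V A). We then add remote barriers that barely change the statics (Sec. V B), and compute their effect on $\tau$ (Sec. V C).

### A. The reference potential

Let $v_0$ be $(r^2-3)^2$ multiplied by an even smooth cutoff, dilated to a large scale. Put $q=s/(1+s)$, and let $\mathcal P$ denote convolution with $\mathcal N(0,1-q)$. The formula $\Psi=\mathbb E\hat f^2$ becomes
$$\frac\Psi{\beta^2}=\frac1{\mathbb Ee^{-\beta v_0(\xi_0)}}\;\mathbb E\left[\frac{(\mathcal P(v_0'e^{-\beta v_0}))^2}{\mathcal Pe^{-\beta v_0}}(\sqrt q\,\xi_0)\right].$$
This is smooth on $(q,\beta)\in[0,1]\times\mathbb R$ and vanishes at $q=0$. Hence $\Psi/(\beta^2s)$ is smooth on the same set.

At $\beta=0$, $\Psi/\beta^2$ is the power series in $q$ whose coefficients are the squared Hermite coefficients of $v_0'$. As the cutoff is removed, $v_0'\to4(r^3-3r)$ in Gaussian $L^2$. So the coefficients converge in $\ell^1$ to those of $96q^3$.

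The function $q^2(1-q)$ has a unique, non-degenerate maximum at $q=2/3$. For a large cutoff and then a small $\beta_d$, we therefore get a regular transition point by setting $1/\alpha=\max_s\Psi/s$. At this point $\partial_\beta\Psi(s_d)>0$.

As $\beta_d\to0$, $V\to1-q$ uniformly in $y$. Then (6) gives
$$1-\lambda=-\frac{\Psi''}{2(1-q)\Psi'}+o(1).$$
For $\Psi\propto q^3$ at $q=2/3$, the main term equals $1/2$. So $\lambda$ can be made arbitrarily close to $1/2$, which completes the proof of Theorem 3.

We now fix $v_0$ and $\beta_d$, independently of $L$.

### B. Adding the barriers

Let $\Theta$ be smooth with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set
$$R_j=j^{1/3},\qquad x_j=R_je^{-R_j^2/2},\qquad B_j=L(x_j),$$
and define

$$v(r)=v_0(r)+\sum_{j\ge j_0}U_j\big(j(|r|-R_j)\big),\qquad U_j=\frac\Theta{1-\Theta+1/B_j}.\tag{33}$$

The $j$th barrier has height $B_j$ and width $4/j$, while the spacing between barriers is of order $j^{-2/3}$. For large $j_0$ the barriers are therefore disjoint and avoid the support of $v_0$. The potential is smooth and has thin barriers, with $v_c=0$. Also $x_{j+1}/x_j\to1$.

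Since $|U_j'|\le|\Theta'|(1+U_j)^2$, the $j$th barrier contributes $O(je^{-R_j^2/2})$ to $\mathbb Ev'^2$, whatever its height. So $\mathbb Ev'^2$ is bounded, uniformly in $j_0$ and in $\beta$ near $\beta_d$.

As $j_0\to\infty$, the functions $e^{-\beta v}$ and $ve^{-\beta v}$ stay bounded, and agree with those of $v_0$ on growing intervals. We also have $\partial_\beta\chi_0=-\mathrm{Cov}(v(r),(r-\hat r)^2)$. Together with (6), this shows that $\Psi$, $\Psi'$, $\Psi''$ and $\partial_\beta\Psi$ converge locally uniformly to those of $v_0$. Large values of $s$ are controlled by $\Psi\le\beta^2\mathbb Ev'^2$.

For large fixed $j_0$, the potential $v$ thus has a regular transition point $(\alpha_d,\beta_d,0)$ with $\partial_\beta\Psi(s_d)>0$. This gives $\varepsilon\sim c_1(T-T_d)$ with $c_1>0$. The static exponent $\gamma$ of $v$ is as close as we wish to that of $v_0$.

Next we compute the effect of freezing the gaps beyond $R_j$. Lemma 5, which also holds without truncation, gives $\hat r=y/(1+s)+O(1)$ and $V=O(1)$. Hence
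$$r-\hat r=\frac{r-\sqrt s\,\xi_0}{1+s}+O(1).$$
Let $Z=\int e^{-r^2/2-\beta_dv}dr$. The barriers remove a vanishing fraction of the Gaussian tail. So, as $j\to\infty$ and $\beta\to\beta_d$, Eq. (19) gives

$$(1+s)^2\theta_{R_j}(s)=(1+o(1))\,\mathbb E[r^2;|r|>R_j]=(2/Z+o(1))\,x_j,\tag{34}$$

uniformly for bounded $s$. We set $c_0=Zs_d/2$.

### C. The relaxation time

*Upper bound in (9).* Take the smallest $j$ with $x_j\le(1-\eta/2)c_0\varepsilon$, and let $R=R_j$. For small $\varepsilon$ we have $x_j\ge(1-\eta)c_0\varepsilon$, so $B(R)=B_j\le L((1-\eta)c_0\varepsilon)$. By (34),
$$(1+s)^2\theta_R(s)\le(1-\eta/2+o(1))\,\varepsilon s_d.$$
Near $s_d$, this and (7) give (30). On the rest of the range in (30), $\Delta$ is bounded away from zero. Lemma 8 now gives the upper bound.

*Lower bound in (9).* Take the largest $j$ with $x_j\ge(1+\eta/2)c_0\varepsilon$, and let $R=R_j$. For small $\varepsilon$ we have $B_j\ge L((1+\eta)c_0\varepsilon)$.

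Let $\iota(r)$ be $0$ for $|r|\le R$, be $1$ for $|r|\ge R+1/j$, and be linear in between. In (11) use the trial function
$$h=(1-\iota(r))\,g^R(\Lambda)+\iota(r)\,R\,\mathrm{sgn}\,r,$$
where $g^R$ is the function of Sec. III B for the conditioned law. For $z\le1$ there are three contributions.

- The region $|r|\le R$ contributes at most $P_R\chi_0^R(s)$, because $X_1^R\ge0$.
- The region $|r|\ge R+1/j$ contributes at most $\mathbb E[(|r|-R)^2;|r|>R]=o(x_j)$.
- The intermediate strip lies on top of the barrier and has probability $O(j^{-1}e^{-R^2/2-\beta B_j})$. There $|h|\le R$, $|\partial_rh|\lesssim jR$, and the derivatives in $Y$ add $O(1)$ to the integrand. The strip contributes $O(e^{-\beta B_j}/z)$.

Therefore
$$X(z)\ge\theta_R(s(z))-o(x_j)-O(e^{-\beta B_j}/z).$$
Insert this in (12) at $z=z_*$, where $\Delta=\varepsilon s_*$. By (34),
$$\varepsilon s_*\ge(1+\eta/2-o(1))\,\varepsilon s_d-O(e^{-\beta B_j}/z_*).$$
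This forces $z_*\lesssim e^{-\beta B_j}/\varepsilon$. By (13),

$$\log\tau\ge\beta L\big((1+\eta)c_0\varepsilon\big)-\log\tfrac1\varepsilon-O(1),\tag{35}$$

which completes the proof of (9).

*The three special cases.*

1. Take $L(x)=1/x$ and let $\eta\to0$ in (9). This gives $\log\tau\sim\beta_d/(c_0\varepsilon)$, which is the Vogel–Fulcher law with $A_0=\beta_d/(c_0c_1)$.
2. Take $L(x)=(\log\frac1x)^{p/2}$. Then $B_j=O(R_j^p)$, and for $p>2$ the error terms in (9) are negligible.
3. Take $L(x)=K\log\frac1x$, so that $B_j=O(R_j^2)$. By (35), $\liminf\log\tau/\log\frac1\varepsilon\ge\beta_dK-1$. Choose $K$ so that this exceeds the exponent $\gamma$ of $v_0$, and then choose $j_0$ large.

This proves Theorem 4. ∎

## VI. Conclusions

The static plateau equation locates the dynamical transition of the perceptron for every admissible potential. At a regular transition point it also gives a lower bound on the relaxation time, with an exponent of at least $\gamma_{\min}\approx1.765$. Non-degeneracy of the transition gives no upper bound. Within the class of thin barriers, subquadratic growth guarantees the mode-coupling exponent, and quadratic growth can already destroy it. The expansions of Refs. [7, 8] thus need an assumption on the local relaxation of rare gaps.

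Several questions remain.

- We have not proved uniqueness of solutions, or convergence of the finite-$N$ dynamics. The potentials (33) have unbounded second derivative, so the usual Lipschitz arguments do not cover them.
- Theorem 3 determines $\tau$ up to a factor $\varepsilon^{o(1)}$. It does not give the prefactor or the shape of the final relaxation.
- The equilibrium equations of infinite-dimensional liquids [5, 9] have a similar structure, but their gap distribution is not normalisable. The critical growth rate of barriers may be different there.
- Our proofs use overdamped reversibility. Inertia and the non-equilibrium baths of Ref. [1] require another argument.

## References

[1] E. Agoritsas, G. Biroli, P. Urbani and F. Zamponi, *Out-of-equilibrium dynamical mean-field equations for the perceptron model*, J. Phys. A **51**, 085002 (2018).

[2] A. Crisanti, H. Horner and H.-J. Sommers, Z. Phys. B **92**, 257 (1993).

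[3] W. Götze, *Complex Dynamics of Glass-Forming Liquids: A Mode-Coupling Theory* (Oxford University Press, 2009).

[4] T. R. Kirkpatrick, D. Thirumalai and P. G. Wolynes, Phys. Rev. A **40**, 1045 (1989).

[5] T. Maimbourg, J. Kurchan and F. Zamponi, Phys. Rev. Lett. **116**, 015902 (2016).

[6] W. Götze and L. Sjögren, J. Math. Anal. Appl. **195**, 230 (1995).

[7] A. Andreanov, G. Biroli and J.-P. Bouchaud, *Mode-coupling as a Landau theory of the glass transition*, arXiv:0903.4619.

[8] G. Parisi and T. Rizzo, *On critical dynamics in glassy systems*, arXiv:1205.3360; F. Caltagirone *et al.*, Phys. Rev. Lett. **108**, 085702 (2012).

[9] A. Manacorda, G. Schehr and F. Zamponi, *Numerical solution of the dynamical mean field theory of infinite-dimensional equilibrium liquids*, arXiv:2002.09216.

[10] Z. Fan, J. Ko, B. Loureiro, Y. M. Lu and Y. Shen, *Dynamical mean-field analysis of adaptive Langevin diffusions: replica-symmetric fixed point and empirical Bayes*, preprint (2025).

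[11] Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, *Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model*, arXiv:2607.10102.

[12] J.-P. Bouchaud, J. Phys. I France **2**, 1705 (1992).

[13] D. Guo, Y. Wu, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **57**, 2371 (2011).

[14] R. Zwanzig, *Nonequilibrium Statistical Mechanics* (Oxford University Press, 2001).

[15] C. Landim, J. Quastel, M. Salmhofer and H.-T. Yau, Commun. Math. Phys. **244**, 455 (2004).

[16] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. (De Gruyter, 2011), Sec. 5.7.

[17] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Ch. 4.
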